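\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ptrain}{P_{\mathrm{train}}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\wc}{\omega_{\mathrm{cvx}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{The Exact Minimax Risk of\\ Distributional and Outlier Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) can be protected against an $\epsilon$-fraction of outliers by trimming the largest losses, a method known as DORO. Its excess risk is known to have the optimal order in $\epsilon$ for CVaR and $\chi^2$-DRO, with upper and lower bounds whose ratio is unbounded in the other parameters. We determine the minimax excess risk exactly, for every $f$-divergence ball, every Orlicz moment condition and every $\epsilon\in(0,1)$. Let $\omega(t)$ be the largest DRO risk of a loss that satisfies the moment condition and is nonzero with probability at most $t$. The minimax value is $\omega(\frac{\epsilon}{1-\epsilon})$ for deterministic learners, and DORO attains it. For randomized learners it is $\omega(\epsilon)$. We also find the exact value for every list size, and for convex losses. On convex problems DORO is not optimal: for $\chi^2$-DRO its leading constant can be reduced by a factor that approaches $2$ for light tails. Finally, we give a learner that does not need to know $\epsilon$, and a finite-sample guarantee for DORO that keeps the exact contamination term.
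\end{abstract}

\section{Introduction}

A model that has to serve every subpopulation of its data can be trained by distributionally robust optimization (DRO), which minimizes the largest expected loss over a divergence ball around the data distribution \cite{duchi,hashimoto}. The worst distribution in the ball favors points of high loss, so a few outliers can control the objective. Zhai, Dan, Kolter and Ravikumar \cite{zhai} introduced DORO, which evaluates the DRO risk on the most favorable $(1-\epsilon)$-portion of the data. For a loss with $L^p$ norm at most $\sigma$ (their $p$ is $2k$), their main theorem bounds the excess risk of DORO by
\begin{equation}\label{eq:old}
O_{\alpha,p}(1)\,\sigma\epsilon^{1-1/p}\quad\text{for CVaR at level }\alpha,
\qquad
O_{\rho,p}(1)\,\sigma\epsilon^{1/2-1/p}\quad\text{for $\chi^2$-DRO of radius $\rho$, } p>2 .
\end{equation}
They also prove that the two exponents of $\epsilon$ cannot be improved.

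The exponents leave much of the problem undetermined. In the $\chi^2$ case, the constant of the upper bound in \cite{zhai} diverges as $p\to2$, and it grows like $1/\rho$ as $\rho\to0$, while the constant of the lower bound shrinks like $\sqrt\rho$. Other divergences, other tail conditions and noise levels $\epsilon\ge\frac12$ are not covered. Nor can bounds of this kind tell whether some other learner is better than DORO. In this work we replace (\ref{eq:old}) and the accompanying lower bounds by equalities, which hold for all divergences and all noise levels.

\paragraph{Contributions}
Write $\delta=\epsilon/(1-\epsilon)$. The moduli $\omega$ and $\wc$ are defined in Section \ref{sec:modulus}.
\begin{itemize}
\item We show that the minimax excess risk of deterministic learners equals $\omega(\delta)$ and that DORO attains it. We compute $\omega$ for the whole Cressie-Read family, and asymptotically for the KL divergence.
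\item We construct learners that beat DORO and prove that they are optimal in turn. The minimax value is $\omega(\epsilon)$ with randomization, $\omega(\tau_L)$ for lists of $L$ models with an explicit $\tau_L$, and $\wc(\epsilon)$ for convex losses (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item We show that knowledge of the moment bound can replace knowledge of $\epsilon$, and that a deterministic learner cannot adapt to both (Theorem \ref{thm:adapt}). We extend the guarantee for DORO to finite samples with adaptively added outliers (Theorem \ref{thm:sample}).
\end{itemize}

\paragraph{Related Work}
The closest work is \cite{zhai}, whose setting we keep. Mulumudi et al.\ \cite{mulumudi} study CVaR with $1<p<2$ moments. They prove continuity in total variation and a high-probability error of order $(d\log n/n)^{1-1/p}+\epsilon^{1-1/p}$ for a median-of-means estimator. Oliveira and Resende \cite{oliveira} analyze trimming for ordinary expectations. These results identify orders of magnitude and not minimax values. Optimistic treatments of outliers are discussed in \cite{jiang,blanchet}, and DORO is extended to survival losses in \cite{kim}. Contaminated Wasserstein DRO \cite{nietert,li} and robust stochastic convex optimization \cite{gao} rest on geometric or gradient assumptions that we do not make.

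Describing the cost of contamination by a modulus of continuity is classical \cite{donoho,chen}, and Lemma \ref{lem:key} is a resilience statement in the spirit of \cite{steinhardt,zhu}. Randomization is known to lower the optimal error of Boolean classification under adversarial noise \cite{cesa}. Blanc \cite{blanc} recently found the optimal errors there, using a minimax argument. List outputs in robust learning appear in \cite{charikar}, and adaptation to the noise level in \cite{jain}. Our proofs borrow three further ideas: the double counting of Plotkin and Johnson \cite{plotkin,johnson}, the exchange argument for diversity maximization \cite{borodin}, and answering a prior with the optimal actions of draws from that prior, as in Thompson sampling \cite{thompson}.

\section{Background}

\subsection{DRO Risks and Moment Conditions}

Fix a convex lower semicontinuous $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$, and a radius $\rho>0$. Call a random variable $W\ge0$ \emph{feasible} if $\E W=1$ and $\E f(W)\le\rho$. For a random variable $X\ge0$ define
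\[
R(X)=\sup\{\E[WX]: W\text{ feasible}\}.
\]
We write $R_P$ to indicate the underlying measure. For a loss $\ell(\theta;z)\in[0,\infty)$, $\theta\in\Theta$, the DRO risk over the $f$-divergence ball, its optimal value and the excess risk are
\[
\gR(\theta;P)=R_P(\ell(\theta;Z)),\qquad \gR^*(P)=\inf_\theta\gR(\theta;P),\qquad \gE(\theta;P)=\gR(\theta;P)-\gR^*(P).
\]
The Cressie-Read family uses $f_\beta(w)=\frac{w^\beta-\beta w+\beta-1}{\beta(\beta-1)}$ with $\beta>1$. Its constraint reads $\|W\|_\beta\le c$, where $c^\beta=1+\beta(\beta-1)\rho$. We put $\beta_*=\beta/(\beta-1)$. The case $\beta=2$ is $\chi^2$-DRO. CVaR at level $\alpha\in(0,1]$ is the case $\beta=\infty$, $\beta_*=1$, $c=1/\alpha$, obtained from the $f$ that is $0$ on $[0,1/\alpha]$ and infinite elsewhere.

Fix also a convex lower semicontinuous $\psi:[0,\infty)\to[0,\infty]$ that is finite near $0$ and has $\psi(0)=0$. We call $X\ge0$ \emph{$\psi$-bounded} if $\E\psi(X)\le1$. The condition $\|X\|_p\le\sigma$ of \cite{zhai} is the case $\psi(x)=(x/\sigma)^p$. Other choices give sub-Gaussian or bounded losses. Throughout, $0\cdot\infty=0$.

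\subsection{Contamination and DORO}

Let $\epsilon\in(0,1)$ and $\delta=\epsilon/(1-\epsilon)$. In Huber's model \cite{huber}, $\ptrain=(1-\epsilon)P+\epsilon\tilde P$ for an arbitrary $\tilde P$. Equivalently, the clean distribution $P$ lies in
\[
\gK=\gK(\ptrain)=\{P':(1-\epsilon)P'\le\ptrain\}.
\]
The DORO risk of \cite{zhai} is $\gR_\epsilon(\theta;\ptrain)=\inf_{P'\in\gK}\gR(\theta;P')$.

An \emph{instance} consists of $(\Theta,\ell,\ptrain)$ and a $P\in\gK$ such that $\gR^*(P)<\infty$ and every $\ell(\theta;Z)$ is $\psi$-bounded under $P$. It is \emph{convex} if $\Theta$ is a compact convex subset of some Euclidean space and every $\ell(\cdot;z)$ is convex and lower semicontinuous. As in \cite{zhai}, a learner sees $(\Theta,\ell,\ptrain)$ but not $P$. Unless stated otherwise it may use $f,\rho,\psi$ and $\epsilon$. A randomized learner is charged its expected excess risk, and a list is charged the smallest excess risk of its members. The \emph{minimax value} is the infimum over learners of the supremum of this charge over instances.

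\section{Rare Losses Set the Price of Outliers}\label{sec:modulus}

Trimming removes outliers of large loss. Outliers of small loss are more harmful, because they cause genuine losses to be trimmed in their place. To measure how much risk can be hidden in this way, define for $t\ge0$
\begin{equation}\label{eq:omega}
\omega(t)=\sup\{R(X): \E\psi(X)\le1,\ \Pr(X>0)\le t\}.
\end{equation}

\paragraph{An Example}
Take a $\psi$-bounded $X$ with $\Pr(X>0)\le\delta$, and $\eta>0$ with $\psi(\eta)\le1$. Let $\Theta=[0,1]$ and $\ell(\theta;z)=\theta z+(1-\theta)\eta$. Let $P$ be the law of $X$, and put all outliers at $z=0$. Then $\ptrain(Z>0)\le\epsilon$, so the point mass at $0$ belongs to $\gK$ and $\gR_\epsilon(\theta;\ptrain)=(1-\theta)\eta$. DORO returns $\theta=1$, whose excess risk is at least $R(X)-\eta$. Hence the worst-case excess risk of DORO is at least $\omega(\delta)$, already on one-dimensional convex instances.

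\paragraph{Hedging}
On a convex instance, a learner can average several candidate models. If a fraction $H$ of them suffer a hidden loss $V$ at some data point, the averaged model suffers a hidden loss of at most $HV$ there. This leads to a second modulus,
\begin{equation}\label{eq:wc}
\wc(\epsilon)=\sup\Big\{R(HV):\ \E\frac{H}{1-H}\le\frac{\epsilon}{1-\epsilon},\ \ \E[H\psi(V)]\le1\Big\},
\end{equation}
where $(H,V)$ ranges over random pairs in $[0,1)\times[0,\infty)$.

The next proposition evaluates the two moduli (see Appendix \ref{app:closed} for the proof).

\begin{prop}\label{prop:closed}
In general $\wc(\epsilon)\le\omega(\epsilon)\le\omega(\delta)$. In (a) and (b), take the Cressie-Read family with $\beta\in(1,\infty]$, and $\psi(x)=(x/\sigma)^p$ with $1\le p<\infty$. Put $t_0=c^{-\beta_*}$, $a=\frac1{\beta_*}-\frac1p$ and $b=\frac1\beta$.
\begin{enumerate}
\item[(a)] Let $t>0$. If $p<\beta_*$, then $\omega(t)=\infty$. If $p\ge\beta_*$, then
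\[
\omega(t)=\sigma s^{-1/p}g(s),\qquad s=\min\{t,t_0\}.
\]
Here $g(s)=s/\alpha$ for CVaR. For $\beta<\infty$, $g(s)$ is the root $u\in[s,1]$ of $u^\beta s^{1-\beta}+(1-u)^\beta(1-s)^{1-\beta}=c^\beta$.
\item[(b)] For CVaR, $\wc(\epsilon)=\sigma\alpha^{-1/p}\big(\frac{\delta}{\alpha+\delta}\big)^{1-1/p}$. For $\beta<\infty$ and $p>\beta_*$, as $\epsilon\to0$,
\[
\omega(\delta)\sim\sigma\,(\beta(\beta-1)\rho)^{1/\beta}\,\epsilon^{a},
\qquad
\frac{\wc(\epsilon)}{\omega(\delta)}\to\Gamma:=\frac{a^ab^b}{(a+b)^{a+b}}<1 .
\]
\item[(c)] For the KL divergence and $\psi(x)=e^{(x/\sigma)^\gamma}-1$ with $\gamma>1$, we have $\omega(t)\sim\sigma\rho\,(\log\frac1t)^{1/\gamma-1}$ as $t\to0$.
\end{enumerate}
\end{prop}

\section{Refinements of DORO}\label{sec:method}

DORO commits to a single explanation $P'\in\gK$ of the data. The first three learners below keep several, and the fourth dispenses with $\epsilon$. Since infima need not be attained, every minimization, including that of DORO, is carried out up to an arbitrarily small additive error $\xi\ge0$.

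\paragraph{List-DORO}
For an integer $L\ge1$, let $m=L+1$, let $r$ be the fractional part of $m\epsilon$, and set
\begin{equation}\label{eq:tau}
\tau_L=\frac{m^2\epsilon(1-\epsilon)-r(1-r)}{m(m-1)(1-\epsilon)} .
\end{equation}
Start from $\gK_1=\gK$. For $j=1,2,\dots$, as long as $\gK_j$ is nonempty:
\begin{enumerate}
\item Choose $(\theta_j,P_j)\in\Theta\times\gK_j$ minimizing $\gR(\theta_j;P_j)$, and add $\theta_j$ to the list.
\item Set $\gK_{j+1}=\{P'\in\gK_j:\tv(P',P_j)>\tau_L\}$.
\end{enumerate}
Here $\tv$ is the total variation distance. Like DORO, this learner does not use $\psi$.

\paragraph{Ensemble-DORO}
With $m=L+1$, choose $m$ pairs $(\theta_j,P_j)\in\Theta\times\gK$ minimizing
\begin{equation}\label{eq:ens}
\sum_{j=1}^m\gR(\theta_j;P_j)-\frac1L\sum_{i<j}\omega\big(\tv(P_i,P_j)\big),
\end{equation}
and return one of the $\theta_j$ uniformly at random. The second term rewards the members for trimming different parts of the data.

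\paragraph{The Regret Center}
On a convex instance, let $\gK_\psi$ be the set of $P'\in\gK$ under which all losses $\ell(\theta;Z)$ are $\psi$-bounded. Return a minimizer of the convex function $\theta\mapsto\sup_{P'\in\gK_\psi}\gE(\theta;P')$. This is the classical minimax regret rule, and our task is to find its value.

\paragraph{Pessimistic Trimming}
When $\epsilon$ is unknown, we trim only as much as the moment condition forces. That is, we minimize
\[
\gU(\theta)=\sup\{R(Y):\ \E\psi(Y)\le1,\ \ \Pr(Y>x)\le\ptrain(\ell(\theta;Z)>x)\text{ for all }x\ge0\}.
\]

\section{Theoretical Analysis}\label{sec:theory}

All proofs are in Appendix \ref{app:proofs}. The results come in two groups:
\begin{enumerate}
\item Upper bounds for DORO and its refinements (Theorem \ref{thm:upper}), and lower bounds that meet them exactly (Theorem \ref{thm:lower}).
\item Extensions to an unknown noise level (Theorem \ref{thm:adapt}) and to finite samples (Theorem \ref{thm:sample}).
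\end{enumerate}

We rely on two lemmas. The first turns distance between distributions into risk. It uses no dual formula, which is why it applies to every divergence.

\begin{lem}\label{lem:key}
Let $X,Y\ge0$ and $t\ge0$. If $X$ is $\psi$-bounded and $\Pr(X>x)\le\Pr(Y>x)+t$ for all $x\ge0$, then $R(X)\le R(Y)+\omega(t)$. In particular, if $\ell(\theta;Z)$ is $\psi$-bounded under $P$, then for every $P'$,
\begin{equation}\label{eq:key}
\gR(\theta;P)\le\gR(\theta;P')+\omega\big(\tv(P,P')\big).
\end{equation}
\end{lem}

The second limits how far apart the explanations of the data can be.

\begin{lem}\label{lem:plotkin}
For any $P_1,\dots,P_{L+1}\in\gK$, the average of $\tv(P_i,P_j)$ over pairs $i\ne j$ is at most $\tau_L$. Moreover, $\tau_1=\min\{\delta,1\}$ and $\epsilon\le\tau_L\le(1+\frac1L)\epsilon$.
\end{lem}

\begin{thm}\label{thm:upper}
For all $f,\rho,\psi$, all $\epsilon\in(0,1)$ and every instance:
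\begin{enumerate}
\item[(a)] The output $\hat\theta$ of DORO satisfies $\gE(\hat\theta;P)\le\omega(\delta)+\xi$. For this it suffices that the single loss $\ell(\hat\theta;Z)$ be $\psi$-bounded under $P$.
\item[(b)] List-DORO returns at most $L$ models, and $\min_j\gE(\theta_j;P)\le\omega(\tau_L)+\xi$.
\item[(c)] Ensemble-DORO has expected excess risk at most $\omega(\tau_L)+\xi\le(1+\frac1L)\,\omega(\epsilon)+\xi$.
\item[(d)] If the instance is convex, the regret center has excess risk at most $\wc(\epsilon)+\xi$.
\end{enumerate}
\end{thm}

Part (a) has the same hypothesis as Theorem 5 of \cite{zhai} and implies it. No learner of the respective type can go below these values:

\begin{thm}\label{thm:lower}
For all $f,\rho,\psi$ and all $\epsilon\in(0,1)$, the minimax value equals
\begin{enumerate}
\item[(a)] $\omega(\delta)$ for deterministic learners;
\item[(b)] $\omega(\tau_L)$ for deterministic learners that return at most $L$ models;
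\item[(c)] $\omega(\epsilon)$ for randomized learners;
\item[(d)] $\wc(\epsilon)$ on convex instances, with or without randomization.
\end{enumerate}
\end{thm}

\begin{table}[t]
\caption{Excess risk for $\|\ell\|_p\le\sigma$, in units of $\sigma$. The first two rows are taken from the proofs in \cite{zhai} and hold in the parameter ranges required there. In the exact rows, $s=\min\{\delta,t_0\}$ for deterministic learners and $s=\min\{\epsilon,t_0\}$ for randomized ones.}
\label{tab:values}
\begin{center}\small
\begin{tabular}{l|cc}
\toprule
 & \textbf{CVaR} ($t_0=\alpha$) & \textbf{$\chi^2$-DRO} ($t_0=\frac1{1+2\rho}$, $p>2$)\\
\midrule
Upper bound of \cite{zhai} & $\frac{p}{p-1}\,\alpha^{-1}\delta^{1-1/p}$ & $2^{-1/p}\sqrt{\frac p{p-2}}\Big(\sqrt{1+2\rho}+\frac{1+2\rho}{2\rho}\Big)\delta^{1/2-1/p}$\\[6pt]
Lower bound of \cite{zhai} & $\frac12\,\alpha^{-1}\epsilon^{1-1/p}$ & $\frac12\,\epsilon^{-1/p}\big(\epsilon+\sqrt{2\rho\epsilon(1-\epsilon)}\big)$\\[3pt]
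\midrule
Exact, all instances & $\alpha^{-1}s^{1-1/p}$ & $s^{-1/p}\big(s+\sqrt{2\rho s(1-s)}\big)$\\[5pt]
Exact, convex instances & $\alpha^{-1/p}\big(\frac\delta{\alpha+\delta}\big)^{1-1/p}$ & $(\Gamma+o(1))\sqrt{2\rho}\,\epsilon^{1/2-1/p}$ as $\epsilon\to0$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table \ref{tab:values} compares these values with the earlier bounds, and we draw three conclusions. First, the leading constant for $\chi^2$-DRO is $\sqrt{2\rho}$. For small $\rho$ this is smaller than the earlier constant by a factor of order $\rho^{-3/2}$, and it does not diverge as $p\to2$. At $p=2$ the minimax value tends to $\sigma\sqrt{2\rho}>0$ as $\epsilon\to0$, so the condition $p>2$ is necessary for a vanishing error. Second, lists and randomization help only when $\epsilon$ is not small. Indeed $\tau_L=\delta$ whenever $\epsilon\le1/(L+1)$, and $\omega(\epsilon)\ge(1-\epsilon)\omega(\delta)$ by concavity. Third, convexity helps even as $\epsilon\to0$, for every finite $\beta$. By Section \ref{sec:modulus}, DORO still pays $\omega(\delta)$ on convex instances, whereas the optimum is asymptotically $\Gamma\omega(\delta)$. For $\chi^2$-DRO, $\Gamma\approx0.62$ at $p=4$, and $\Gamma\to\frac12$ as $p\to\infty$.

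The guarantee for DORO depends on the $\epsilon$ supplied by the user, even when the data are cleaner than that. Our next result says when this can be avoided.

\begin{thm}\label{thm:adapt}
\begin{enumerate}
\item[(a)] Pessimistic trimming, which does not use $\epsilon$, satisfies $\gE(\hat\theta;P)\le\omega(\epsilon)+\epsilon\,\omega(1)+\xi$ on every instance, for every $\epsilon$.
\item[(b)] Let $\psi(x)=(x/\sigma)^p$ and fix $\epsilon$. Suppose that a deterministic learner that does not use $\sigma$ has, for every $\sigma>0$, excess risk less than $\sigma$ on all instances. Then for every $\sigma$, its worst-case excess risk over uncontaminated instances ($\ptrain=P$) is at least $\omega(\epsilon)$.
\end{enumerate}
\end{thm}

By concavity, $\epsilon\,\omega(1)\le\omega(\epsilon)$, so not knowing $\epsilon$ costs at most a factor of $2$. For the Cressie-Read family with $p>\beta_*$ we have $\omega(\epsilon)\asymp\epsilon^a$ with $a<1$, and the factor is $1+o(1)$.

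Finally, we consider DORO run on a sample. We make the usual assumption that $\hat\theta$ and the suprema over $\Theta$ are measurable.

\begin{thm}\label{thm:sample}
Suppose that every $\ell(\theta;Z)$ is $\psi$-bounded under $P$, and that the sets $\{z:\ell(\theta;z)>x\}$, for $\theta\in\Theta$ and $x\ge0$, have VC dimension $d$. An adversary inspects $n$ i.i.d.\ draws from $P$ and adds at most $\delta n$ points. Let $\hat\theta$ be the output of DORO on the empirical distribution of all the points. Then
\[
\E\,\gE(\hat\theta;P)\le\omega(\delta)+\int_0^1\omega(\kappa/u^2)\,du+\xi,
\qquad \kappa=\frac{4\,(d\log(2n+1)+3)}{n}.
\]
\end{thm}

For the Cressie-Read family with $p\ge\beta_*$, Proposition \ref{prop:closed} and the bound $g(s)\le cs^{1/\beta_*}$ give $\omega(t)\le\sigma c\min\{t,t_0\}^a$. The integral is then at most $\frac{1}{1-2a}\sigma c\,\kappa^a$ if $a<\frac12$, and at most $\frac{2a}{2a-1}\sigma c\,t_0^{a-1/2}\sqrt\kappa$ if $a>\frac12$. For CVaR with $1<p<2$, plain DORO thus has the rate of \cite{mulumudi}, with the exact contamination term. Our bound is in expectation, while theirs holds with high probability.

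\section{Discussion}

We have determined the cost of Huber contamination in $f$-divergence DRO. DORO is the best possible deterministic rule when the loss has no structure, and it achieves this without knowing the moment condition. It can be improved by hedging between different trimmings of the data, and for convex losses with $\beta<\infty$ this lowers the leading constant.

Like the theorem they sharpen, our results are statistical, and we make no claim that the objectives of Section \ref{sec:method} can be minimized efficiently. We also do not claim that the sampling term of Theorem \ref{thm:sample} is exact. Two further questions remain open. Our convex lower bound uses simplices of growing dimension, so the value in a fixed dimension may be smaller. In addition, the regret center uses $\psi$, and we do not know whether the factor $\Gamma$ can be gained without it.

\appendix
\section{Proofs}\label{app:proofs}

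Write $S_X(x)=\Pr(X>x)$ for $x\ge0$. The letter $U$ denotes a uniform variable on $(0,1)$, independent of the data. To each $P_i\in\gK$ we attach its \emph{trimming function}
\[
h_i=1-(1-\epsilon)\frac{dP_i}{d\ptrain}\in[0,1],\qquad \E_{\ptrain}h_i=\epsilon .
\]

\subsection{Basic Properties of the Risk}

Parts (a) to (c) of the following lemma are standard.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] $R$ is subadditive and positively homogeneous, and $R(X)$ depends only on the law of $X$. If $S_X\le S_Y$, then $R(X)\le R(Y)$.
\item[(b)] $R(\E[X\mid\mathcal G])\le R(X)$ for every $\sigma$-field $\mathcal G$.
\item[(c)] If the law of $X$ is a finite mixture of the laws of $X_i$ with weights $\pi_i$, then $R(X)\ge\sum_i\pi_iR(X_i)$.
\item[(d)] $\omega$ is nondecreasing, concave and constant on $[1,\infty)$, with $\omega(0)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) $R$ is a supremum of linear functionals, which gives the first two properties. By Jensen's inequality, any conditional expectation of a feasible $W$ is feasible. Replacing $W$ by $\E[W\mid X]$ shows that only the law of $X$ matters. If $S_X\le S_Y$, the two variables can be coupled so that $X\le Y$.

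(b) We have $\E[W\,\E[X\mid\mathcal G]]=\E[\E[W\mid\mathcal G]\,X]\le R(X)$.

(c) Let $W_i$ be feasible on the space of $X_i$, and let $I\sim\pi$ be independent. Then $W_I$ is feasible, $X_I$ has the law of $X$, and $\E[W_IX_I]=\sum_i\pi_i\E[W_iX_i]$.

(d) Both constraints in (\ref{eq:omega}) are linear in the law of $X$, so concavity follows from (c). The other claims are immediate.
\end{proof}

Since $\psi$ is nondecreasing, $Y$ is $\psi$-bounded whenever $X$ is and $S_Y\le S_X$. If $\omega(1)=\infty$, then $\omega(t)=\infty$ for all $t>0$ by concavity, and $\wc(\epsilon)=\infty$ by taking $H\equiv\epsilon$. Our upper bounds on the excess risk are then trivial. In proving them we therefore assume $\omega(1)<\infty$, so that $\omega$ is bounded and continuous on $(0,\infty)$.

\subsection{Proof of Proposition \ref{prop:closed}}\label{app:closed}

Let $(H,V)$ satisfy the constraints in (\ref{eq:wc}). The map $x\mapsto x/(1-x)$ is convex and increasing, so $\E H\le\epsilon$. The variable $X=V\one\{U<H\}$ is then $\psi$-bounded, with $\Pr(X>0)\le\epsilon$ and $\E[X\mid H,V]=HV$. Lemma \ref{lem:basic}(b) and (d) give $\wc(\epsilon)\le\omega(\epsilon)\le\omega(\delta)$.

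\paragraph{Part (a)}
We first check that for $s\le t_0$, $g(s)$ is the risk of the indicator of an event of probability $s$. This is clear for CVaR. For $\beta<\infty$ we may take $W$ constant on the event and on its complement, so the risk is the largest $u\le1$ with
\[
\phi_s(u):=u^\beta s^{1-\beta}+(1-u)^\beta(1-s)^{1-\beta}\le c^\beta .
\]
On $[s,1]$ the function $\phi_s$ increases strictly from $1$ to $s^{1-\beta}\ge t_0^{1-\beta}=c^\beta$, so this $u$ is $g(s)$. In all cases $g(t_0)=1$ and $g(s)\le cs^{1/\beta_*}$. In particular $g(s)\to0$ as $s\to0$, and for $\beta<\infty$ the equation $\phi_s(g(s))=c^\beta$ yields
\begin{equation}\label{eq:gasym}
g(s)\sim A\,s^{1/\beta_*},\qquad A:=(c^\beta-1)^{1/\beta}=(\beta(\beta-1)\rho)^{1/\beta}.
\end{equation}
Taking $X=\sigma s^{-1/p}$ on an event of probability $s$, and $X=0$ elsewhere, shows that $\omega(t)\ge\sigma s^{-1/p}g(s)$ for all $s\le\min\{t,t_0\}$. This is the claimed lower bound. For $p<\beta_*$ it diverges as $s\to0$.

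For the upper bound let $p\ge\beta_*$, $\|X\|_p\le\sigma$ and $\Pr(X>0)\le t$, and let $W$ be feasible. By H\"older's inequality and interpolation,
\[
\E[WX]\le\sigma\|W\|_{p/(p-1)}\le\sigma\|W\|_1^{1-\beta_*/p}\|W\|_\beta^{\beta_*/p}\le\sigma t_0^{-1/p},
\]
which settles the case $t\ge t_0$. Now let $t<t_0$, and note that $\|X\|_{\beta_*}\le\sigma t^a$. For CVaR this gives $\E[WX]\le\sigma t^a/\alpha$, as required. For $\beta<\infty$, work on an atomless space and choose an event $F\supseteq\{X>0\}$ of probability $t$. Then $u=\E[W\one_F]\le g(t)$. Jensen's inequality on the complement of $F$ gives
\[
\E[W^\beta\one_F]\le c^\beta-(1-u)^\beta(1-t)^{1-\beta}\le c^\beta-(1-g(t))^\beta(1-t)^{1-\beta}=g(t)^\beta t^{1-\beta}.
\]
Hence $\E[WX]\le\|W\one_F\|_\beta\|X\|_{\beta_*}\le g(t)t^{-1/\beta_*}\sigma t^a=\sigma t^{-1/p}g(t)$.

\paragraph{Part (b), CVaR}
Let $(H,V)$ satisfy the constraints in (\ref{eq:wc}), let $W\le1/\alpha$ be feasible, and put $x=\E[WH]$. Jensen's inequality under the measure with density $W$ gives $\frac{x}{1-x}\le\E[W\frac H{1-H}]\le\frac\delta\alpha$, that is, $x\le x_0:=\frac\delta{\alpha+\delta}$. By H\"older's inequality,
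\[
\E[WHV]\le\E[WHV^p]^{1/p}\,x^{1-1/p}\le\sigma\alpha^{-1/p}x_0^{1-1/p}.
\]
The risk $R(HV)$ equals this bound when $(H,V)=(x_0,\sigma(\alpha x_0)^{-1/p})$ on an event of probability $\alpha$ and $(H,V)=(0,0)$ elsewhere.

\paragraph{Part (b), $\beta<\infty$}
Part (a) and (\ref{eq:gasym}) give $\omega(\delta)\sim\sigma A\delta^a\sim\sigma A\epsilon^a$. Note that $a+b=1-1/p$, and that $\Gamma=\max_{x\in[0,1]}x^b(1-x)^a$, attained at $x=b/(a+b)$.

For the lower bound on $\wc$, take this $x$ and $s=\delta(1-x)/x$. Let $(H,V)=(x,\sigma(sx)^{-1/p})$ on an event of probability $s$, and $(0,0)$ elsewhere. Both constraints hold, and
\[
R(HV)=\sigma x^{a+b}s^{-1/p}g(s)\sim\sigma Ax^{a+b}s^a=\sigma A\Gamma\delta^a .
\]
For the upper bound, write $HV=(H^{1/p}V)\,H^{a+b}$. H\"older's inequality gives $\E[HV]\le\sigma(\E H)^{a+b}\le\sigma\delta^{a+b}$. Since $1/\beta_*=1/p+a$, it also gives
\[
\|HV\|_{\beta_*}\le\sigma\,\E[H^{1+b/a}]^a=\sigma\,\E\Big[\frac H{1-H}\,(1-H)H^{b/a}\Big]^a\le\sigma\Gamma\delta^a .
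\]
Given $\eta>0$, choose $K$ such that $w^\beta\le(1+\eta)^\beta\beta(\beta-1)f_\beta(w)$ for $w>K$. Every feasible $W$ then has $\|W\one\{W>K\}\|_\beta\le(1+\eta)A$. Therefore
\[
R(HV)\le K\sigma\delta^{a+b}+(1+\eta)\,\sigma A\Gamma\delta^a .
\]
Divide by $\delta^a$, and let $\delta\to0$ and then $\eta\to0$.

\paragraph{Part (c)}
By scaling let $\sigma=1$, and put $\Lambda=\log(1/t)$. For small $t$ the number $u=\rho/\Lambda$ lies in $[t,1]$, and $u\log\frac ut+(1-u)\log\frac{1-u}{1-t}\le u\Lambda=\rho$. So an event of probability $t$ can be given weight $u$. Taking $X=\Lambda^{1/\gamma}$ on this event gives $\omega(t)\ge\rho\Lambda^{1/\gamma-1}$.

Conversely, let $X$ be $\psi$-bounded with $\Pr(X>0)\le t$. Fix $\eta\in(0,1)$ and put $\lambda=(1-\eta)\Lambda^{1-1/\gamma}$. If $X\le\Lambda^{1/\gamma}$, then $e^{\lambda X}\le t^{\eta-1}$. Otherwise $e^{\lambda X}\le e^{(1-\eta)X^\gamma}\le t^\eta e^{X^\gamma}$. Hence $\E e^{\lambda X}\le1+3t^\eta$. The entropy inequality $\E[W\lambda X]\le\E[W\log W]+\log\E e^{\lambda X}$ now gives $R(X)\le(\rho+3t^\eta)/\lambda$. Let $t\to0$ and then $\eta\to0$. \qed

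\subsection{Proofs of Results in Section \ref{sec:theory}}

\subsubsection{Proof of Lemma \ref{lem:key}}
By law invariance we may take $X=q(U)$, where $q(u)=\inf\{x\ge0:S_X(x)\le u\}$. Then $X>x$ if and only if $U<S_X(x)$. Split $X$ into $X_1=X\one\{U\le t\}$ and $X_2=X\one\{U>t\}$. The first part is $\psi$-bounded and nonzero with probability at most $t$, so $R(X_1)\le\omega(t)$. The second has $S_{X_2}=(S_X-t)_+\le S_Y$, so $R(X_2)\le R(Y)$. Subadditivity proves the first claim. For (\ref{eq:key}), take $t=\tv(P,P')$. \qed

\subsubsection{Proof of Lemma \ref{lem:plotkin}}
Let $m=L+1$, $Z\sim\ptrain$, $B_i=\one\{U<h_i(Z)\}$ and $N=\sum_iB_i$. Then $\E N=m\epsilon$, and
\[
(1-\epsilon)\tv(P_i,P_j)=\E(h_j-h_i)_+=\E[B_j(1-B_i)].
\]
Summing over ordered pairs,
\begin{equation}\label{eq:count}
\sum_{i\ne j}\E[B_j(1-B_i)]=\E[N(m-N)]=m^2\epsilon(1-\epsilon)-\mathrm{Var}(N).
\end{equation}
The integer variable $N'=N-\lfloor m\epsilon\rfloor$ has mean $r$ and satisfies $N'^2\ge N'$. So $\mathrm{Var}(N)\ge r(1-r)$, which proves the first claim.

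Applied to a binomial variable, the same variance bound gives $r(1-r)\le m\epsilon(1-\epsilon)$, that is, $\tau_L\ge\epsilon$. Dropping $r(1-r)$ from (\ref{eq:tau}) gives $\tau_L\le(1+1/L)\epsilon$. For $L=1$, substitute $r=2\epsilon$ if $\epsilon<\frac12$ and $r=2\epsilon-1$ otherwise. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}, DORO and List-DORO}
(a) Every $P'\in\gK$ has $\tv(P,P')\le\delta$ by Lemma \ref{lem:plotkin}. Apply (\ref{eq:key}) at $\hat\theta$ and take the infimum over $P'$. For every $\theta$ we get
\[
\gR(\hat\theta;P)-\omega(\delta)\le\gR_\epsilon(\hat\theta;\ptrain)\le\gR_\epsilon(\theta;\ptrain)+\xi\le\gR(\theta;P)+\xi,
\]
where the last step uses $P\in\gK$.

(b) The chosen $P_j$ have pairwise distances greater than $\tau_L$. By Lemma \ref{lem:plotkin} there are at most $L$ of them. The procedure ends with an empty set, so $P\in\gK_j\setminus\gK_{j+1}$ for some $j$. From $P\in\gK_j$ we get $\gR(\theta_j;P_j)\le\gR^*(P)+\xi$. From $P\notin\gK_{j+1}$ we get $\tv(P,P_j)\le\tau_L$. Now apply (\ref{eq:key}). \qed

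\subsubsection{Proof of Theorem \ref{thm:upper}, Ensemble-DORO}
Since $\omega$ is bounded, (\ref{eq:ens}) has a finite infimum. Write $v_j=\gR(\theta_j;P_j)$, $\omega_{ij}=\omega(\tv(P_i,P_j))$ and $\omega_i=\omega(\tv(P_i,P))$. Replacing the $j$-th pair by $(\theta,P)$ lowers (\ref{eq:ens}) by at most $\xi$. Taking the infimum over $\theta$, we obtain
\[
v_j-\frac1L\sum_{i:i\ne j}\omega_{ij}\le\gR^*(P)-\frac1L\sum_{i:i\ne j}\omega_i+\xi .
\]
Average over $j$. Each $\omega_i$ occurs in exactly $L$ of the $m$ inequalities, so
\[
\frac1m\sum_j(v_j+\omega_j)\le\gR^*(P)+\frac1{mL}\sum_{i\ne j}\omega_{ij}+\xi\le\gR^*(P)+\omega(\tau_L)+\xi .
\]
The last step uses the concavity of $\omega$ and Lemma \ref{lem:plotkin}. By (\ref{eq:key}), $\gR(\theta_j;P)\le v_j+\omega_j$, which proves the first bound. Concavity and $\omega(0)=0$ give $\omega(\tau_L)\le(1+1/L)\omega(\epsilon)$. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}, Convex Instances}
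We use Fan's minimax theorem \cite{fan} in the following form. If $\Theta$ is compact and convex, $\Pi$ is convex, and a real function $F(\theta,\pi)$ is convex and lower semicontinuous in $\theta$ and concave in $\pi$, then $\min_\theta\sup_\pi F=\sup_\pi\min_\theta F$.

For $P'\in\gK_\psi$, the function $\gR(\cdot;P')$ is convex and bounded by $\omega(1)$. It is lower semicontinuous, because each $\E_{P'}[W\ell(\cdot;Z)]$ is so by Fatou's lemma. Take $\Pi$ to be the finitely supported distributions on $\gK_\psi$. Since $P\in\gK_\psi$, it suffices to show that for any $P_1,\dots,P_m\in\gK_\psi$ and probability weights $\pi_i$ there is a $\bar\theta$ with
\begin{equation}\label{eq:bayes}
\sum_i\pi_i\,\gE(\bar\theta;P_i)\le\wc(\epsilon).
\end{equation}

Let $\theta_j$ minimize $\gR(\cdot;P_j)$, and put $X_j=\ell(\theta_j;Z)$ and $\bar\theta=\sum_j\pi_j\theta_j$. By convexity,
\begin{equation}\label{eq:split}
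\ell(\bar\theta;Z)\le\sum_j\pi_j(1-h_j)X_j+Y,\qquad Y:=\sum_j\pi_jh_jX_j .
\end{equation}

\paragraph{The retained losses}
The variable $(1-h_j)X_j$ is the conditional expectation of $X_j\one\{U\ge h_j\}$ given $Z$. Under $Z\sim P_i$, the latter exceeds $x\ge0$ with probability
\[
\frac{\E_{\ptrain}[(1-h_i)(1-h_j)\one\{X_j>x\}]}{1-\epsilon}\le P_j(X_j>x).
\]
By Lemma \ref{lem:basic}(a) and (b), $R_{P_i}((1-h_j)X_j)\le\gR^*(P_j)$ for all $i,j$. Let $\bar P=\sum_i\pi_iP_i$. Then (\ref{eq:split}) and Lemma \ref{lem:basic}(a) and (c) give
\[
\sum_i\pi_i\gR(\bar\theta;P_i)\le\sum_j\pi_j\gR^*(P_j)+\sum_i\pi_iR_{P_i}(Y)\le\sum_j\pi_j\gR^*(P_j)+R_{\bar P}(Y).
\]

\paragraph{The trimmed losses}
Put $H=\sum_j\pi_jh_j$ and $V=Y/H$, with $V=0$ where $H=0$, so that $Y=HV$. The density of $\bar P$ with respect to $\ptrain$ is $(1-H)/(1-\epsilon)$. Hence $H<1$ holds $\bar P$-almost surely, and
\[
\E_{\bar P}\frac H{1-H}\le\frac{\E_{\ptrain}H}{1-\epsilon}=\delta .
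\]
Convexity of $\psi$ gives $H\psi(V)\le\sum_j\pi_jh_j\psi(X_j)\le\sum_j\pi_j\psi(X_j)$. Every $X_j$ is $\psi$-bounded under every $P_i$, so $\E_{\bar P}[H\psi(V)]\le1$. Both constraints in (\ref{eq:wc}) hold, and therefore $R_{\bar P}(Y)\le\wc(\epsilon)$. This proves (\ref{eq:bayes}). \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}
The upper bounds follow from Theorem \ref{thm:upper} by letting $\xi\to0$, and $L\to\infty$ in (c). All the lower bounds have the following form. A data point contains a number $V\ge0$ and bits $B_1,\dots,B_m$ with $\ptrain(B_i=0)=1-\epsilon$. The distributions
\[
P_i=\ptrain(\,\cdot\mid B_i=0),\qquad i=1,\dots,m,
\]
all belong to $\gK$, and the learner receives the same input whichever of them is the clean one.

\paragraph{Parts (a) and (b)}
As $\omega(\tau_1)=\omega(\delta)$, part (a) is the case $L=1$ of (b). Let $m=L+1$. Draw $N\in\{\lfloor m\epsilon\rfloor,\lfloor m\epsilon\rfloor+1\}$ with mean $m\epsilon$, and let $B$ be uniform among the bit vectors with $N$ ones. Then $\mathrm{Var}(N)=r(1-r)$. By symmetry and (\ref{eq:count}), $P_i(B_j=1)=\tau_L$ for $j\ne i$.

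Let $X$ be $\psi$-bounded with $\Pr(X>0)\le\tau_L$. Take $V$ independent of $B$ with $S_V=S_X/\tau_L$. Let $\Theta=\{1,\dots,m\}$ and $\ell(j;Z)=VB_j$. Under $P_i$, model $i$ has loss $0$ and the loss of every other model has the law of $X$. So each $P_i$ gives an instance. A list of at most $L$ models omits some $i$, and under $P_i$ all its members have excess risk $R(X)$. Take the supremum over $X$.

\paragraph{Part (c)}
Use the same construction with $m$ arbitrary, i.i.d.\ bits of mean $\epsilon$, and $\epsilon$ in place of $\tau_L$. The learner returns some $i$ with probability at most $1/m$. Under $P_i$ its expected excess risk is at least $(1-1/m)R(X)$. Let $m\to\infty$ and take the supremum over $X$.

\paragraph{Part (d)}
Let $\mu$ be the law of a pair satisfying the constraints in (\ref{eq:wc}). The measure $\frac{1-\epsilon}{1-h}\mu(dh,dv)$ has total mass $(1-\epsilon)(1+\E_\mu\frac H{1-H})\le1$. Complete it to a probability measure by an atom at $(h,v)=(1,0)$. To define $\ptrain$, draw $(H,V)$ from this measure, and then draw $B_1,\dots,B_m$ conditionally i.i.d.\ with mean $H$. Then $\ptrain(B_i=0)=1-\epsilon$. Under $P_i$, the pair $(H,V)$ has law $\mu$, and the other bits remain conditionally i.i.d.\ with mean $H$.

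Let $\Theta$ be the probability simplex in $\R^m$ and $\ell(\theta;Z)=V\sum_j\theta_jB_j$. For all $i$ and $\theta$,
\[
\E_{P_i}\psi(\ell(\theta;Z))\le\sum_j\theta_j\E_{P_i}[B_j\psi(V)]\le\E_\mu[H\psi(V)]\le1,
\]
so each $P_i$ gives a convex instance. The $i$-th vertex shows that $\gR^*(P_i)=0$. Since $\E_{P_i}[\ell(\theta;Z)\mid H,V]=(1-\theta_i)HV$, Lemma \ref{lem:basic}(b) gives $\gE(\theta;P_i)\ge(1-\theta_i)R_\mu(HV)$. For any learner, randomized or not, some coordinate of its output has expectation at most $1/m$. Its worst-case expected excess risk is therefore at least $(1-1/m)R_\mu(HV)$. Let $m\to\infty$ and take the supremum over $\mu$. \qed

\subsubsection{Proof of Theorem \ref{thm:adapt}}
(a) Fix $\theta$ and write $S(x)=P(\ell(\theta;Z)>x)$. Then
\[
(1-\epsilon)S(x)\le\ptrain(\ell(\theta;Z)>x)\le S(x)+\epsilon .
\]
By the second inequality, Lemma \ref{lem:key} applies to each $Y$ in the definition of $\gU(\theta)$, with $Y$ as the $\psi$-bounded variable. This gives $\gU(\theta)\le\gR(\theta;P)+\omega(\epsilon)$. By the first inequality, the variable with $S_Y=(1-\epsilon)S$ is allowed in that definition. Its law is a mixture of the clean loss and $0$, so Lemma \ref{lem:basic}(c) gives
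\[
\gU(\theta)\ge(1-\epsilon)\gR(\theta;P)\ge\gR(\theta;P)-\epsilon\,\omega(1).
\]
Combine these two bounds with $\gU(\hat\theta)\le\inf_\theta\gU(\theta)+\xi$.

(b) Let $\ptrain$ be the law of an $X\ge0$ with $\|X\|_p\le\sigma$ and $\Pr(X>0)\le\epsilon$. For $0<\eta\le\sigma$, let $\Theta=\{0,1\}$, $\ell(0;z)=\eta$ and $\ell(1;z)=z$. The point mass at $0$ lies in $\gK$. It gives an instance with moment bound $\eta$ on which model $0$ has excess risk $\eta$. So the learner must return model $1$. On the uncontaminated instance $P=\ptrain$, which has moment bound $\sigma$, this model has excess risk at least $R(X)-\eta$. Let $\eta\to0$ and take the supremum over $X$. \qed

\subsubsection{Proof of Theorem \ref{thm:sample}}
Let $P_n$ be the empirical distribution of the clean points $Z_1,\dots,Z_n$, and let $\hat P$ be that of all points. Since $1/(1+\delta)=1-\epsilon$, we have $P_n\in\gK(\hat P)$.

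\paragraph{Step 1: the empirical risk is biased downward}
This observation also appears in \cite{levy}. Fix $\theta$. The value $\gR(\theta;P_n)$ is the supremum of $\frac1n\sum_iw_i\ell(\theta;Z_i)$ over vectors $w\ge0$ with $\frac1n\sum_iw_i=1$ and $\frac1n\sum_if(w_i)\le\rho$. Using a countable dense set of such vectors, choose an $\eta$-optimal $w$ as a measurable function of the sample. If $I$ is an independent uniform index, then $Z_I\sim P$ and $w_I$ is feasible. Hence $\E\gR(\theta;P_n)-\eta\le\E[w_I\ell(\theta;Z_I)]\le\gR(\theta;P)$. We also have $\gR_\epsilon(\hat\theta;\hat P)\le\gR(\theta;P_n)+\xi$. As $\theta$ and $\eta$ are arbitrary,
\begin{equation}\label{eq:s1}
\E\,\gR_\epsilon(\hat\theta;\hat P)\le\gR^*(P)+\xi .
\end{equation}

\paragraph{Step 2: relative deviations}
Let $\hat\kappa=\sup_F(\sqrt{P(F)}-\sqrt{P_n(F)})_+^2$, where $F$ ranges over the sets in the theorem. Vapnik's relative deviation inequality \cite{anthony,cortes}, combined with Sauer's lemma, states that for $t>0$,
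\[
\Pr\Big(\exists F:\ P(F)-P_n(F)>\sqrt{tP(F)}\Big)\le4(2n+1)^de^{-nt/4}.
\]
If $\sqrt{P(F)}-\sqrt{P_n(F)}>\sqrt t$, then $P(F)-P_n(F)>\sqrt{tP(F)}$. So the same bound holds for $\Pr(\hat\kappa>t)$. Integrating gives $\E\hat\kappa\le\frac4n(d\log(2n+1)+\log4+1)\le\kappa$.

\paragraph{Step 3: a lower bound on the empirical DORO risk}
Fix the data. Let $S(x)=P(\ell(\hat\theta;Z)>x)$, and let $Y$ have $S_Y=(\sqrt S-\sqrt{\hat\kappa})_+^2$. Since $S_Y\le S$, this variable is $\psi$-bounded. For every $P'\in\gK(\hat P)$, the definition of $\hat\kappa$ and Lemma \ref{lem:plotkin} give
\[
S_Y(x)\le P_n(\ell(\hat\theta;Z)>x)\le P'(\ell(\hat\theta;Z)>x)+\delta .
\]
By Lemma \ref{lem:key},
\begin{equation}\label{eq:s2}
R(Y)\le\gR_\epsilon(\hat\theta;\hat P)+\omega(\delta).
\end{equation}
Put $G(y)=\int_0^1\omega(y/u^2)\,du$. We claim that
\begin{equation}\label{eq:s3}
\gR(\hat\theta;P)\le R(Y)+G(\hat\kappa).
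\end{equation}
This is trivial if $\hat\kappa=0$. Otherwise let $T=\min\{1,\hat\kappa/U^2\}>0$. Direct integration gives $\E(s-T)_+=(\sqrt s-\sqrt{\hat\kappa})_+^2$ for $s\in[0,1]$. Let $T_k$ be $T$ rounded up to a multiple of $1/k$. Then $S_Y\ge\E(S-T_k)_+$, and the right-hand side is a finite mixture of survival functions of the form $(S-t)_+$. By Lemma \ref{lem:key}, a variable with survival function $(S-t)_+$ has risk at least $\gR(\hat\theta;P)-\omega(t)$. Lemma \ref{lem:basic}(a) and (c) therefore give $R(Y)\ge\gR(\hat\theta;P)-\E\omega(T_k)$. By bounded convergence $\E\omega(T_k)\to\E\omega(T)=G(\hat\kappa)$, which proves (\ref{eq:s3}).

Finally, $G$ is concave and nondecreasing, so $\E G(\hat\kappa)\le G(\kappa)$. Combining (\ref{eq:s1}), (\ref{eq:s2}) and (\ref{eq:s3}) completes the proof. \qed

\end{document}
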